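\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}[section]

\title{A Short Proof of Stability for a High-order Tuner with Noise,\\ and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners are momentum-based estimation algorithms that remain stable when the regressors vary with time. McDonald, Cui, Gaudio and Annaswamy stated that, under noise with bounded conditional mean and second moment, the estimates of one such tuner are bounded with probability one and converge exponentially to an explicit compact set. We show that both statements are false as printed, and give a short proof of corrected versions for the full range of gains. The estimates are bounded on exactly those sample paths on which the normalized noise is bounded. If the bound on the conditional mean is imposed on the noise itself, both original conclusions hold with the original constants. Under the original moment assumptions both hold in expectation, the second provided that the regressors are adapted. The proof rests on two scalar inequalities.
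\end{abstract}

\section{Introduction}
Many problems in estimation, learning and control require the parameters of a model to be adjusted as data arrive. Gradient descent is the usual method, and momentum \cite{Polyak,Nesterov} is the usual way to accelerate it. In real-time applications the loss changes at every step, and the stability of a momentum method then needs its own proof.

This paper concerns the high-order tuner (HT) of Gaudio et al.\ \cite{Gaudio}, which descends from the work of Morse \cite{Morse}. Its stability for noise-free linear regression was proved in \cite{Gaudio} by expanding the increment of a quadratic Lyapunov function, and was extended to convex losses with a common minimizer in \cite{Moreu}. Gibson et al.\ \cite{Gibson} later gave streamlined noise-free proofs for a different recursion, which evaluates one gradient of each loss instead of two.

Measurement noise was considered by McDonald, Cui, Gaudio and Annaswamy \cite{MCGA}. They carry the noise through the Lyapunov expansion, truncate the Lyapunov function, treat several cases, and apply the stochastic stability theorems of \cite{Qin}. Their Theorems 4.1 and 4.2 assert almost sure boundedness and exponential convergence to a compact set. We know of no other proof of these statements and of no earlier correction.

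The tools used here are elementary, and each has a precedent. The Lyapunov function is that of \cite{Gaudio}, and its expansion about an intermediate displacement also appears in \cite[Proposition 1]{Gibson}. Reducing a momentum method to scalar modes is classical \cite{Polyak,Mohammadi}. Treating noise as the input of a contracting system is the viewpoint of input-to-state stability \cite{Jiang}. Wu \cite{Wu} has recently used an energy of the same form as a contraction metric for Nesterov's method with i.i.d.\ data. The passage from a drift inequality to return times is standard \cite{Meyn}. No result of these works is assumed.

Our contribution is to show that each step of the HT is a linear contraction plus an input, and to deduce the stability theory from this fact. The noise and the regularization bias do not enter the contraction estimate, which therefore takes only two scalar inequalities. Truncation, case analysis and martingale convergence are not needed. We do not prove the theorems of \cite{MCGA} as printed, because they are false: Gaussian noise contradicts both, and noise with values $\pm1$ contradicts the second. We prove their conclusions in expectation, and on sample paths under a bound on the noise. For the boundedness theorem our condition is necessary as well as sufficient.

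Section \ref{sec:problem} fixes the model. Section \ref{sec:HT} recalls the algorithm and the statements of \cite{MCGA}. Section \ref{sec:stability} contains the proofs and the counterexamples, and Section \ref{sec:conclusion} concludes. The Appendix compares our constants with those of \cite{MCGA}.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
An unknown vector $\theta^*\in\R^N$ is to be estimated from regressors $\phi_k\in\R^N$ and outputs
\[
y_{k+1}=\phi_k^T\theta^*+\eta_{k+1},\qquad k\ge0 .
\]
The estimator has states $\theta_k,\vartheta_k\in\R^N$ with deterministic initial values. Let $\{\F_k\}$ be any filtration to which these states are adapted; in \cite{MCGA} it is the one they generate. The noise assumptions of \cite{MCGA} are that, almost surely and for all $k$,
\begin{equation}\label{eq:noise}
|d_{k+1}|\le d_{max},\qquad E(\eta_{k+1}^2\mid\F_k)\le\sigma_{max}^2,
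\qquad\text{where } d_{k+1}=E(\eta_{k+1}\mid\F_k).
\end{equation}
We call the regressors \emph{adapted} if $\phi_k$ is $\F_k$-measurable, as deterministic regressors are. This is needed only in parts 2 and 3 of Theorem \ref{thm:conv}. The regressors are never assumed to be bounded or persistently exciting.

Norms are Euclidean norms and the induced matrix norms. We write $t^+=\max\{t,0\}$, $R=\norm{\theta_0-\theta^*}$ and $\N_k=1+\norm{\phi_k}^2$. Note that $\norm{\phi_k}/\N_k\le\frac12$.

\section{The High-order Tuner Algorithm}
\label{sec:HT}
With the measured, regularized gradient
\[
\nabla f_{k+1}(\theta)=\frac{\phi_k(\phi_k^T\theta-y_{k+1})}{\N_k}+\mu(\theta-\theta_0),
\]
the HT of \cite{Gaudio} is the recursion
\begin{equation}\label{eq:HT}
\begin{aligned}
\bar\theta_k&=\theta_k-\gamma\beta\nabla f_{k+1}(\theta_k),\\
\theta_{k+1}&=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\\
\vartheta_{k+1}&=\vartheta_k-\gamma\nabla f_{k+1}(\theta_{k+1}).
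\end{aligned}
\end{equation}
Throughout, the gains satisfy
\begin{equation}\label{eq:gains}
0<\mu<1,\qquad 0<\beta<1,\qquad 0<\gamma\le\frac{\beta(2-\beta)}{16}.
\end{equation}
This contains the range in \cite{MCGA}, where the denominator is $16+\beta^2+\mu\frac{57\beta+1}{16\beta}$. The error state and the Lyapunov function are
\[
v_k=\vartheta_k-\theta^*,\qquad z_k=\theta_k-\vartheta_k,\qquad
x_k=(v_k,z_k),\qquad V_k=\frac1\gamma\norm{x_k}^2 .
\]
Theorems 4.1 and 4.2 of \cite{MCGA} assert, respectively, that \eqref{eq:noise} implies the following.
\begin{itemize}
\item[(S)] With probability one, $\vartheta-\theta^*\in\ell_\infty$ and $\theta-\vartheta\in\ell_\infty$.
\item[(C)] For every $0<\alpha<c_1$, the sequence $V_k$ converges to $[0,K]$ exponentially, at a rate no slower than $1-\alpha$, where
\begin{equation}\label{eq:K}
K=\max\left\{\frac{c_2^2}{(c_1-\alpha)^2},\frac{\hat c}{\alpha}\right\},\qquad c_1=\tfrac58\gamma\mu\beta .
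\end{equation}
\end{itemize}
The constants $c_2$ and $\hat c$ are recalled in the Appendix.

To write \eqref{eq:HT} as a linear system, put
\[
H_k=\gamma\left(\frac{\phi_k\phi_k^T}{\N_k}+\mu I\right),\qquad
\xi_k=\frac{\phi_k\eta_{k+1}}{\N_k},\qquad
w_k=\mu(\theta_0-\theta^*)+\xi_k .
\]
We call $\xi_k$ the normalized noise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:w}
\norm{w_k}^2\le\left(\mu R+\tfrac12|\eta_{k+1}|\right)^2\le\tfrac54\left(\mu^2R^2+\eta_{k+1}^2\right).
\end{equation}
We have $\gamma\nabla f_{k+1}(\theta)=H_k(\theta-\theta^*)-\gamma w_k$. Hence, with $p_k=\theta_{k+1}-\vartheta_k$ and $g_k=\gamma\nabla f_{k+1}(\theta_{k+1})$, the recursion \eqref{eq:HT} reads
\begin{equation}\label{eq:error}
\begin{aligned}
p_k&=(1-\beta)\left[z_k-\beta H_k(v_k+z_k)+\beta\gamma w_k\right],\\
g_k&=H_k(v_k+p_k)-\gamma w_k,\\
x_{k+1}&=(v_k-g_k,\;p_k+g_k).
\end{aligned}
\end{equation}
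These equations are linear in $(x_k,w_k)$. They therefore define matrices $A_k$ and $B_k$, whose blocks are polynomials in $H_k$, such that
\begin{equation}\label{eq:linear}
x_{k+1}=A_kx_k+\gamma B_kw_k .
\end{equation}

\section{Stability and convergence}
\label{sec:stability}
We first prove a one-step inequality and obtain boundedness from it. The same inequality then gives the convergence rate. Finally, we show that (S) and (C) do not follow from \eqref{eq:noise} alone.

\subsection{Stability of the High-Order Tuner Algorithm}

\begin{theorem}\label{thm:stab}
Let the gains satisfy \eqref{eq:gains} and let the regressors be arbitrary. On every sample path of \eqref{eq:HT},
\begin{equation}\label{eq:key}
V_{k+1}\le(1-\gamma\mu)V_k+\frac8\mu\norm{w_k}^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item On every sample path, $\vartheta-\theta^*$ and $\theta-\vartheta$ both belong to $\ell_\infty$ if and only if $\xi\in\ell_\infty$. Thus (S) holds exactly when $\xi\in\ell_\infty$ almost surely, and in particular when $\eta\in\ell_\infty$ almost surely.
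\item Under \eqref{eq:noise}, $\sup_kE V_k<\infty$. That is, $\vartheta-\theta^*$ and $\theta-\vartheta$ are bounded in mean square.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$. We claim that
\begin{equation}\label{eq:norms}
\norm{A_k}^2\le1-\tfrac54\gamma\mu,\qquad\norm{B_k}^2\le2 .
\end{equation}
In an orthonormal eigenbasis of $H_k$, the equations \eqref{eq:error} decouple and squared norms add over coordinates. We may therefore take all variables to be scalars, drop the index $k$, and replace $H_k$ by an eigenvalue $a\in[\gamma\mu,2\gamma]$. Only one step is involved, so it does not matter that the basis depends on $k$. By \eqref{eq:gains},
\[
(1-\beta)^2\le1-8a,\qquad\text{and in particular } a\le\tfrac18 .
\]

To bound $A_k$, set $w=0$. Then $p=(1-\beta)[(1-\beta a)z+\beta a(-v)]$. Convexity of the square and $\beta(1-\beta)^2\le\frac4{27}<\frac16$ give
\begin{equation}\label{eq:one}
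p^2\le(1-\beta)^2(z^2+\beta av^2)\le(1-8a)z^2+\tfrac16av^2 .
\end{equation}
Next, $g=a(v+p)$, so $g(v-p)=a(v^2-p^2)$ and $2g^2\le4a^2(v^2+p^2)\le\frac a2(v^2+p^2)$. Hence
\begin{equation}\label{eq:two}
(v-g)^2+(p+g)^2=v^2+p^2-2g(v-p)+2g^2\le\left(1-\tfrac32a\right)v^2+\left(1+\tfrac52a\right)p^2 .
\end{equation}
Insert \eqref{eq:one} into \eqref{eq:two}. Since $1+\frac52a\le\frac32$, the result is at most $(1-\frac54a)v^2+(1-\frac{11}2a)z^2$. As $a\ge\gamma\mu$, this proves the bound on $A_k$.

To bound $B_k$, set $v=z=0$ and $\gamma w=1$. Then $p=\beta(1-\beta)\in(0,\frac14]$, and the new state $(1-ap,\;p+ap-1)$ has both entries in $[-1,1]$. This proves \eqref{eq:norms}.

Now apply $(s+t)^2\le s^2/(1-\epsilon)+t^2/\epsilon$ with $\epsilon=\gamma\mu/4$. For every $w\in\R^N$ we get
\begin{equation}\label{eq:anyw}
\frac1\gamma\norm{A_kx_k+\gamma B_kw}^2
\le\frac{1-5\epsilon}{1-\epsilon}V_k+\frac{2\gamma}{\epsilon}\norm w^2
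\le(1-\gamma\mu)V_k+\frac8\mu\norm w^2 .
\end{equation}
The choice $w=w_k$ gives \eqref{eq:key}.

If $\xi$ is bounded, then so is $w$, and \eqref{eq:key} shows that $V$ is bounded. Conversely, if the estimates are bounded, then so is
\[
\gamma w_k=\vartheta_{k+1}-\vartheta_k+H_k(\theta_{k+1}-\theta^*),
\]
and hence so is $\xi$. This proves part 1. For part 2, take expectations in \eqref{eq:key} and note that $E\norm{w_k}^2\le\frac54(\mu^2R^2+\sigma_{max}^2)$ by \eqref{eq:w}.
\end{proof}

\subsection{Convergence Properties of the High-Order Tuner}
The argument yields the rate $1-\gamma\mu$ and the residual level
\[
K_*=\frac{10R^2}{\gamma}+\frac{10\,d_{max}^2}{\gamma\mu^2}+\frac{\sigma_{max}^2}{2\mu}.
\]
Both improve on the constants in (C), since for every $0<\alpha<c_1$
\begin{equation}\label{eq:compare}
\alpha<\tfrac58\gamma\mu,\qquad K_*\le\tfrac38K .
\end{equation}
The first inequality is immediate from \eqref{eq:K}, and the second is checked in the Appendix.

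\begin{theorem}\label{thm:conv}
Assume \eqref{eq:noise} and \eqref{eq:gains}. Let $0<\alpha<c_1$ and let $K$ be given by \eqref{eq:K}.
\begin{enumerate}
\item If $|\eta_k|\le d_{max}$ almost surely for all $k$, then (C) holds for arbitrary regressors: with probability one,
\[
(V_k-K)^+\le(1-\alpha)^k(V_0-K)^+\qquad\text{for all }k .
\]
\item If the regressors are adapted, then with no further condition on the noise,
\[
(EV_k-K)^+\le(1-\alpha)^k(V_0-K)^+\qquad\text{for all }k .
\]
\item If the regressors are adapted and $\tau_m=\inf\{k\ge m:V_k\le K\}$, then
\[
E\left(V_k\mathbf 1_{\{\tau_m>k\}}\right)\le(1-\alpha)^{k-m}EV_m\qquad\text{for all }k\ge m .
\]
In particular, if $K>0$, then with probability one $V_k\le K$ infinitely often.
\end{enumerate}
Parts 1 and 2 remain true with $(K_*,\gamma\mu)$ in place of $(K,\alpha)$.
\end{theorem}

\begin{proof}
If $|\eta_{k+1}|\le d_{max}$, then \eqref{eq:key} and \eqref{eq:w} give
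\begin{equation}\label{eq:path}
V_{k+1}\le(1-\gamma\mu)V_k+\gamma\mu K_* .
\end{equation}
Hence $(V_{k+1}-L)^+\le(1-\gamma\mu)(V_k-L)^+$ for every $L\ge K_*$. Iterating and using \eqref{eq:compare} proves part 1.

Now let the regressors be adapted, so that $A_k$ and $B_k$ are $\F_k$-measurable. Let $\bar w_k$ be $w_k$ with $d_{k+1}$ in place of $\eta_{k+1}$. By \eqref{eq:linear},
\[
x_{k+1}=\left(A_kx_k+\gamma B_k\bar w_k\right)+\gamma B_k\frac{\phi_k}{\N_k}(\eta_{k+1}-d_{k+1}).
\]
The first term is $\F_k$-measurable, and is estimated by \eqref{eq:anyw} and by \eqref{eq:w} applied to $\bar w_k$. The second has conditional mean zero and, by \eqref{eq:norms}, conditional mean square at most $\gamma^2\sigma_{max}^2/2$. Therefore
\begin{equation}\label{eq:drift}
\begin{aligned}
E(V_{k+1}\mid\F_k)&\le(1-\gamma\mu)V_k+10\mu R^2+\frac{10\,d_{max}^2}\mu+\frac{\gamma\sigma_{max}^2}2\\
&=(1-\gamma\mu)V_k+\gamma\mu K_* .
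\end{aligned}
\end{equation}
Thus $EV_k$ satisfies \eqref{eq:path}, and part 2 follows in the same way as part 1.

On the event $\{\tau_m>k\}\in\F_k$ we have $K_*\le\frac38K\le\frac38V_k$. There, the right side of \eqref{eq:drift} is at most $(1-\frac58\gamma\mu)V_k\le(1-\alpha)V_k$. Since $\{\tau_m>k+1\}\subseteq\{\tau_m>k\}$, the inequality in part 3 follows by induction on $k$. If $K>0$, it gives $P(\tau_m>k)\le(1-\alpha)^{k-m}EV_m/K$, so every $\tau_m$ is almost surely finite.
\end{proof}

Part 1 covers every uniformly bounded noise, because \eqref{eq:noise} remains true when $d_{max}$ is increased to a bound on $|\eta_k|$.

\subsection{Necessity of the Corrections}
The proofs in \cite{MCGA} treat $E((V_{k+1}-K)^+\mid\F_k)$ as equal to $(E(V_{k+1}\mid\F_k)-K)^+$. Jensen's inequality says only that the first quantity is at least the second, while those proofs need the opposite inequality. The next theorem shows that the gap cannot be filled.

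\begin{theorem}\label{thm:counter}
Let $N=1$, $\phi_k=1$ and $\theta^*=\theta_0=\vartheta_0=0$, and let $\F_k$ be generated by the estimates up to time $k$. In both cases below, \eqref{eq:noise} holds with $d_{max}=0$ and $\sigma_{max}=1$.
\begin{enumerate}
\item Let the $\eta_k$ be independent standard Gaussian variables. For all gains satisfying \eqref{eq:gains}, $\sup_kV_k=\infty$ almost surely. Hence (S) and (C) both fail.
\item Let the $\eta_k$ be independent and uniform on $\{-1,1\}$. Take $\beta=\mu=\frac12$, $\gamma=\frac1{200}$ and $\alpha=\gamma/8$, which are admissible in \cite{MCGA}. Then $K=24$, but $\limsup_kV_k\ge50$ almost surely. Hence (C) fails.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\eta_{k+1}$ is independent of $\F_k$, which gives \eqref{eq:noise}. In the first case $\xi_k=\eta_{k+1}/2$ is almost surely unbounded, and Theorem \ref{thm:stab} applies.

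In the second case $c_1=5\gamma/32>\alpha$, $c_2=0$ and $\hat c=3\gamma$, so $K=24$. Whenever $\eta_{k+1}=1$ we have $\nabla f_{k+1}(\theta)=\theta-\frac12$. That step therefore fixes $x^\circ=(\frac12,0)$, and
\[
x_{k+1}-x^\circ=A_k(x_k-x^\circ).
\]
The sequence $x_k$ is bounded by Theorem \ref{thm:stab}. By the Borel--Cantelli lemma applied to disjoint blocks, almost surely runs of ones of every length occur infinitely often. By \eqref{eq:norms}, $x^\circ$ is then a limit point of $x_k$, and $\limsup_kV_k\ge\norm{x^\circ}^2/\gamma=50$.
\end{proof}

Adaptedness cannot be dropped from parts 2 and 3 of Theorem \ref{thm:conv} either. If the second example is run with $\phi_k=\eta_{k+1}$, then $\nabla f_{k+1}(\theta)=\theta-\frac12$ at every step. Assumption \eqref{eq:noise} holds with the same constants, but $V_k$ tends deterministically to $50>K$.

\section{Conclusions}
\label{sec:conclusion}
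In the norm defined by its usual Lyapunov function, the regularized high-order tuner is a contraction driven by an additive input, whatever the regressors. This follows from the scalar inequalities \eqref{eq:one} and \eqref{eq:two}. It gives a necessary and sufficient condition for bounded estimates. It also gives exponential convergence to the compact set of \cite{MCGA}, on sample paths when $|\eta_k|\le d_{max}$, and in expectation under moment assumptions with adapted regressors. Moment assumptions alone do not keep sample paths bounded. The scalar reduction uses the linearity of the gradient, so non-quadratic losses would require a further argument.

\section{Appendix}
The constants of \cite{MCGA} that enter \eqref{eq:K} are $c_2=\frac{19609}{6144}d_{max}$ and $\hat c=c_3+c_4+c_5$, where
\begin{align*}
c_3&=\frac{3570\beta+896}{224\beta}\,\mu R^2,\\
c_4&=d_{max}\left(\tfrac{67}{256}\norm{\theta_0}+\tfrac18R+\tfrac{15001}{1536}\norm{\theta^*}\right),\\
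c_5&=\gamma\sigma_{max}^2\left(4\beta\left|1-\tfrac32\beta\right|+2\beta(1-\beta)+2\right).
\end{align*}

\begin{proof}[Proof that $K_*\le\frac38K$]
We have $c_2\ge3d_{max}$ and $\hat c\ge19\mu R^2+2\gamma\sigma_{max}^2$. Both $\alpha$ and $c_1-\alpha$ lie in $(0,\frac58\gamma\mu)$, and $\gamma\le\frac1{16}$. Hence
\[
K\ge\frac{\hat c}{\alpha}\ge3\left(\frac{10R^2}\gamma+\frac{\sigma_{max}^2}{2\mu}\right),
\qquad
K\ge\frac{c_2^2}{(c_1-\alpha)^2}\ge\frac{23\,d_{max}^2}{\gamma^2\mu^2}\ge24\cdot\frac{10\,d_{max}^2}{\gamma\mu^2}.
\]
It follows that $K_*\le K/3+K/24=3K/8$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~4, no.~5, 1964.

\bibitem{Nesterov} Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Mathematics Doklady}, vol.~27, 1983.

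\bibitem{Gaudio} J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender, and T.~E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' arXiv:2005.01529, 2020.

\bibitem{Morse} A.~S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.

\bibitem{Moreu} J.~M. Moreu and A.~M. Annaswamy, ``A stable high-order tuner for general convex functions,'' \emph{IEEE Control Systems Letters}, doi:10.1109/LCSYS.2021.3082875; arXiv:2011.09996.

\bibitem{Gibson} T.~E. Gibson, S.~Acharya, A.~Parashar, J.~E. Gaudio, and A.~M. Annaswamy, ``On the stability of gradient descent with second order dynamics for time-varying cost functions,'' \emph{Transactions on Machine Learning Research}, 2025; arXiv:2405.13765.

\bibitem{MCGA} S.~McDonald, Y.~Cui, J.~E. Gaudio, and A.~M. Annaswamy, ``A high-order tuner for accelerated learning and control,'' arXiv:2103.12868, 2021.

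\bibitem{Qin} Y.~Qin, M.~Cao, and B.~D.~O. Anderson, ``Lyapunov criterion for stochastic systems and its applications in distributed computation,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~2, 2020.

\bibitem{Mohammadi} H.~Mohammadi, M.~Razaviyayn, and M.~R. Jovanovi\'c, ``Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms,'' \emph{IEEE Transactions on Automatic Control}, vol.~70, no.~2, 2025.

\bibitem{Jiang} Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, 2001.

\bibitem{Wu} W.~B. Wu, ``Geometric moment contraction for stochastic Nesterov acceleration,'' arXiv:2609.31303, 2026.

\bibitem{Meyn} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\end{thebibliography}
\end{document}
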